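# Overfitting in Relevance Vector Machines with Kernels of Finite Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relevance vector machine with the Laplace kernel and the other Matérn kernels. We show that maximizing the evidence can retain a constant fraction of the sample and give an inconsistent predictor, whether the noise variance is known or estimated. This happens for Gaussian noise in every sufficiently large fixed dimension, and in all dimensions for noise that is not sub-Gaussian. For noise with a density, we also show that a critical value of the noise parameter separates this behavior from sparsity and consistency, and we determine that value up to constant factors.

## 1. Introduction

The cost of using a kernel predictor grows with the number of training points that it retains. For support vector classifiers with noisy labels, this number is proportional to the sample size [Steinwart, 2003]. The relevance vector machine (RVM) of Tipping [2001] was designed to avoid this. It gives each kernel function its own prior variance, chooses the variances by maximizing the marginal likelihood, or *evidence*, and eliminates the functions whose variance becomes zero. In experiments it is about as accurate as a support vector machine while using far fewer functions.

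In this paper, we ask whether these two properties persist as the sample grows. Suitably regularized support vector machines are consistent with every universal kernel [Steinwart and Christmann, 2008]. Is the same true of the RVM, and does it keep only $o(n)$ of the $n$ points?

Several aspects of evidence maximization are understood. Faul and Tipping [2002] solved the problem in a single variance. Wipf and Rao [2004] bounded the number of nonzero weights at local optima by $n$, which gives no information for a kernel dictionary. Wipf and Nagarajan [2008] rewrote the method as least squares with a concave penalty, and we use their formulation. Ament and Gomes [2021] connected it to stepwise regression, Dixit and Roy [2021] studied posterior propriety, and Xiao and Slock [2026] analyzed its stationary points for dictionaries with independent Gaussian entries. Overfitting with multiresolution dictionaries was observed by Schmolck and Everson [2007]. However, none of these works answers our questions.

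Negative results do exist for other kernel methods. Rakhlin and Zhai [2019] and Buchholz [2022] proved that minimum-norm interpolation is inconsistent for kernels of finite smoothness, and Haas et al. [2023] extended this to overfitting estimators of comparable norm. The RVM has a built-in complexity penalty, so the main issue here is whether it overfits at all. We answer both questions negatively, with three contributions:

(1) We show that the RVM can **fail under its own noise model**. For Gaussian noise in large fixed dimension, it is inconsistent and keeps a linear number of points.

(2) We show that it **fails in every dimension** if the noise is not sub-Gaussian, and also for some binary responses.

(3) We prove a **matching converse**. For noise with a density, some fixed noise parameter makes the RVM sparse and consistent if and only if the noise is sub-Gaussian.

Section 2 gives the setting and the main theorems, and Section 3 gives three case studies. We prove the theorems in Section 4, using a high dimensional construction from Section 5. Section 6 is a discussion, and the remaining proofs are in the Appendix.

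## 2. The Relevance Vector Machine (RVM)

### 2.1. The problem description

We assume the following throughout.

**Condition 1.** The inputs $X_1,\dots,X_n$ are i.i.d. uniform on $\Omega=[0,1]^d$, and $Y_i=f(X_i)+\varepsilon_i$ with $f$ continuous. The errors are i.i.d., independent of the inputs, with mean zero and variance $s^2\in(0,\infty)$.

Let $K\in(0,\infty]$ be the smallest constant such that $P(|\varepsilon_1|\ge t)\le2e^{-t^2/K^2}$ for all $t>0$. The noise is sub-Gaussian exactly when $K<\infty$.

Fix $\nu,\ell>0$. The Matérn kernel is $k(x-x')$, where
$$k(x)=\frac1{\Gamma(\nu)}\int_0^\infty v^{\nu-1}e^{-v}e^{-|x|^2/(4\ell^2v)}\,dv. \tag{1}$$
The choice $\nu=1/2$ gives the Laplace kernel. The Fourier transform $\hat k(\omega)$ is proportional to $(1+\ell^2|\omega|^2)^{-\nu-d/2}$. Hence the reproducing kernel Hilbert space $H$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm [Wendland, 2005]. We put $\beta=1+2\nu/d$.

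### 2.2. Mathematical formulation

Let $\Phi=(k(X_i-X_j))_{i,j}$, with columns $\phi_j$. We write $y$, $\varepsilon$ and $g(X)$ for the vectors of responses, errors and values $g(X_i)$. The RVM uses the working model $y\mid w\sim N(\Phi w,\sigma^2I)$, with independent weights $w_j\sim N(0,\sigma^2\gamma_j)$. For $\gamma\in[0,\infty)^n$ define
$$A_\gamma=I+\Phi\,\mathrm{diag}(\gamma)\,\Phi,\qquad D(\gamma)=\log\det A_\gamma,$$
$$R_y(\gamma)=y^\top A_\gamma^{-1}y=\min_w\Big\{\|y-\Phi w\|^2+\sum_jw_j^2/\gamma_j\Big\}, \tag{2}$$
where $\gamma_j=0$ forces $w_j=0$. The function $D$ is increasing, concave and subadditive. Minus twice the log evidence is $n\log(2\pi\sigma^2)+D(\gamma)+R_y(\gamma)/\sigma^2$.

**Definition 1.** For a fixed $\sigma>0$, RVM($\sigma$) chooses a minimizer $\hat\gamma$ of $R_y+\sigma^2D$. RVM(ML) also optimizes $\sigma$: it chooses $\hat\gamma$ with $n\log R_y+D$ within $1$ of its infimum. Both predict with $\hat f=\sum_j\hat w_jk(\cdot-X_j)$, where $\hat w$ attains the minimum in (2) at $\hat\gamma$. Any measurable choice is allowed.

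Let $N_n$ be the number of *relevance vectors*, that is, of nonzero $\hat w_j$. We measure error by
$$\mathrm{Err}(g)=\int_\Omega\min\{1,|g-f|\}.$$
This criterion is bounded, so our lower bounds cannot be caused by a few very large predictions. We say that an RVM *breaks down* if
$$\liminf_n EN_n/n>0\quad\text{and}\quad\liminf_nE\,\mathrm{Err}(\hat f)>0.$$

### 2.3. Heuristics on why the evidence overfits

A kernel of finite smoothness can build a spike from a bounded number of neighboring functions. Spikes at a fraction $q$ of the sample cost about $\log(1/q)$ each in $D$. They pay for themselves when the largest errors are much bigger than $\sigma\sqrt{\log(1/q)}$.

High dimension supplies a second mechanism. A band-limited random field then has many high peaks per degree of freedom. Kernel functions placed only at the peaks reproduce the field with a small total prior variance, so the evidence charges too little for fitting it.

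### 2.4. Main results

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(d,\nu,\ell)$.

**Theorem 1.** *Both RVM($s$) and RVM(ML) break down, for every continuous $f$, in each of the following cases:*

1. *The noise is Gaussian and $d\ge\max\{d_0,2\nu\}$, where $d_0$ is an absolute constant.*
2. *The dimension is arbitrary and $K>Cs$.*

**Theorem 2.** *There is a critical value $\sigma_c\in(0,\infty]$, not depending on $f$, such that:*

1. *If $\sigma>\sigma_c$ and the noise has a density, then RVM($\sigma$) satisfies $EN_n/n\to0$ and $E\,\mathrm{Err}(\hat f)\to0$.*
2. *If $\sigma<\sigma_c$, then neither quantity tends to zero.*
3. *We have $cK\le\sigma_c\le CK$.*
4. *For Gaussian noise and fixed $\nu$, we have $\sigma_c/s\to\infty$ as $d\to\infty$.*

**Remark 1.** The proof of Theorem 1 applies to all hyperparameters whose log evidence is within $o(n)$ of the supremum.

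## 3. Case studies

### 3.1. Case Study 1: A correctly specified model

Take the Laplace kernel, $d\ge d_0$, $f=0$ and Gaussian noise. The data then follow the working model exactly, with $\gamma=0$ and $\sigma=s$. Even when it is given the true variance, the RVM keeps a linear number of points on average and does not converge to zero.

### 3.2. Case Study 2: Heavier tails

For double exponential or logistic errors, and for Student errors with finite variance, $K=\infty$. The RVM then fails for every Matérn kernel, even in one dimension. Since $\sigma_c=\infty$, no fixed inflation of the noise parameter repairs it.

### 3.3. Case Study 3: Rare labels

Let $Y$ be Bernoulli($q$) and independent of $X$. Then $s^2\le q$, while $K^2\ge(1-q)^2/\log(2/q)$. Theorem 1 applies for all small $q$. Thus no Matérn kernel makes the RVM universally consistent, even for binary responses.

## 4. Theoretical results

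Both theorems are governed by the gain that the evidence can obtain from pure noise,
$$V_n(\sigma)=\sup_\gamma\big\{\|\varepsilon\|^2-R_\varepsilon(\gamma)-\sigma^2D(\gamma)\big\}.$$
This is nonincreasing in $\sigma$. Since $0\le V_n\le\|\varepsilon\|^2$, the sequence $V_n/n$ is uniformly integrable.

### 4.1. Additional results

**Lemma 3.** *For every continuous $f$ and every $\sigma$, almost surely*
$$\min_\gamma\{R_y(\gamma)+\sigma^2D(\gamma)\}=\|\varepsilon\|^2-V_n(\sigma)+o(n).$$

*Proof.* Let $\gamma^\circ_j=1\{j\le\sqrt n\}$, so that $D(\gamma^\circ)\le\sqrt n\log(1+n)$. Almost surely the inputs are dense in $\Omega$, so finite combinations of the $k(\cdot-X_j)$ approximate $f$ uniformly. Hence (2) gives $R_{f(X)}(\gamma^\circ)=o(n)$.

The quantity $R_v(\gamma)^{1/2}$ is a norm in $v$ and is nonincreasing in $\gamma$. Therefore
$$R_y(\gamma+\gamma^\circ)^{1/2}\le R_\varepsilon(\gamma)^{1/2}+o(\sqrt n)$$
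uniformly in $\gamma$, and the same holds with $y$ and $\varepsilon$ interchanged. Now square, using $\|y\|^2+\|\varepsilon\|^2=O(n)$, and apply the subadditivity of $D$. ∎

The next two propositions give a linear gain, and the third rules it out.

**Proposition 4.** *For every $M>0$ there is $d_0(M)$ such that, for Gaussian noise and $d\ge\max\{d_0(M),2\nu\}$, we have $\liminf EV_n(Ms)/n>0$.*

**Proposition 5.** *If $\sigma<cK$, then $\liminf EV_n(\sigma)/n>0$.*

**Proposition 6.** *If $\sigma\ge CK$, then $EV_n(\sigma)/n\to0$.*

The last two convert statements about the training sample into statements about sparsity and prediction.

**Proposition 7.** *For every $\delta>0$ there is $c_\delta>0$, which may also depend on $f$ and the noise law, such that the following holds with probability tending to one. Every $g=\sum_jw_jk(\cdot-X_j)$ with*
$$\|y-g(X)\|^2\le\|\varepsilon\|^2-\delta n$$
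*has at least $c_\delta n$ nonzero weights and satisfies $\mathrm{Err}(g)\ge c_\delta$.*

**Proposition 8.** *Suppose that the noise has a density and that RVM($\sigma$) satisfies $\|\hat f(X)-f(X)\|^2=o_P(n)$. Then $EN_n/n\to0$ and $E\,\mathrm{Err}(\hat f)\to0$.*

Proposition 4 is proved in Section 5, and the others in Appendix B.

### 4.2. Proof of Theorem 1 (from Section 2.4)

By Proposition 4 or 5 and uniform integrability, there is $\delta>0$ with $P(V_n(s)\ge\delta n)\ge\delta$ for all large $n$. On this event, Lemma 3 gives a $\gamma$ with
$$R_y(\gamma)+s^2D(\gamma)\le\|\varepsilon\|^2-\delta n+o(n).$$
Since $\|y-\hat f(X)\|^2\le R_y(\hat\gamma)$ and $D\ge0$, Proposition 7 shows that RVM($s$) breaks down.

For RVM(ML), use $\log x\le x-1$ and $\|\varepsilon\|^2=ns^2+o(n)$ to get
$$n\log\frac{R_y(\hat\gamma)}{ns^2}\le n\log\frac{R_y(\gamma)}{ns^2}+D(\gamma)+o(n)\le-\frac{\delta n}{s^2}+o(n).$$
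Thus $R_y(\hat\gamma)\le ns^2e^{-\delta/s^2}+o(n)$, and Proposition 7 applies again. ∎

### 4.3. Proof of Theorem 2 (from Section 2.4)

Let $\sigma_c$ be the infimum of those $\sigma$ for which $EV_n(\sigma)/n\to0$. Parts 3 and 4 follow from Propositions 4–6. Part 2 follows from the argument of Section 4.2 along a subsequence.

For part 1, choose $\sigma'\in(\sigma_c,\sigma)$. Lemma 3 at $\sigma$ and at $\sigma'$ gives
$$R_y(\hat\gamma)+\sigma^2D(\hat\gamma)\le\|\varepsilon\|^2+o(n),\qquad R_y(\hat\gamma)+\sigma'^2D(\hat\gamma)\ge\|\varepsilon\|^2-o_P(n).$$
Hence $D(\hat\gamma)=o_P(n)$. With $\Delta=\hat f(X)-f(X)$, the first inequality also gives $\|\Delta\|^2\le2\langle\varepsilon,\Delta\rangle+o(n)$.

Fix $\theta\in(0,1)$. Apply Lemma 3 to the regression function $\theta f$, and test it with $\hat\gamma$ and the weights $\theta\hat w$. Since $\sum_j\hat w_j^2/\hat\gamma_j\le\|y\|^2$,
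$$\|\varepsilon\|^2-o_P(n)\le\|\varepsilon-\theta\Delta\|^2+\theta^2\|y\|^2.$$
So $2\langle\varepsilon,\Delta\rangle\le\theta(\|\Delta\|^2+\|y\|^2)+o_P(n)$. As $\theta$ is arbitrary, $\|\Delta\|^2=o_P(n)$. Proposition 8 completes the proof. ∎

## 5. Gaussian noise in high dimension

We now prove Proposition 4. By scaling, take $s=1$ and $\sigma=M$. The assumption $d\ge2\nu$ means that $\beta\le2$. The dimension stays fixed as $n\to\infty$, but we need estimates whose leading constants do not depend on it.

### 5.1. The spectrum of the kernel matrix

Let $\Phi^\circ$ be the kernel matrix of the periodization
$$\sum_{z\in\mathbb Z^d}k(x+z)=\sum_{\xi\in\mathbb Z^d}\hat k(2\pi\xi)e^{2\pi i\langle\xi,x\rangle}.$$
List its Fourier coefficients as $\mu_1\ge\mu_2\ge\cdots$. Counting lattice points shows that $i^\beta\mu_i$ has a finite positive limit.

**Lemma 9.** *(i) There is a subspace $\mathcal N\subset\mathbb R^n$, determined by the inputs and of expected codimension $o(n)$, on which $\|(\Phi-\Phi^\circ)v\|\le n^{-2}\|v\|$.*

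*(ii) If $m/n$ converges to a number in $(0,(\beta-1)^2]$, then for large $n$,*
$$E\log\det\big(I+\Phi^2/(n\mu_m)^2\big)\le15m.$$

*Proof.* (i) The function $\sum_{z\ne0}k(x-t+z)$ is smooth for $x\in\Omega$ and $t\in[\eta,1-\eta]^d$. Taylor expansion in $t$, of high fixed order on $O(\sqrt n)$ cells, approximates it to within $n^{-3}$ by a kernel of rank $O(\sqrt n)$. The expected number of remaining columns is at most $2d\eta n$. Thus $\Phi^\circ-\Phi$ is within $n^{-2}$ of a matrix of expected rank at most $2d\eta n+O(\sqrt n)$. Take $\mathcal N$ to be its null space, and let $\eta\to0$ slowly.

(ii) Put $\lambda=n\mu_m$, which has order $n^{1-\beta}\ge1/n$, and let $r=\operatorname{codim}\mathcal N$. By Lemma 10(d) in Appendix A, the largest $r$ eigenvalues of $\Phi$ contribute $O(r\log(en/r))$, which has expectation $o(n)$. By the min-max principle, the others contribute at most $\log\det(I+2(\Phi^\circ)^2/\lambda^2)+o(1)$.

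Write $\Phi^\circ=\Phi_1+\Phi_2$, where $\Phi_1$ contains the first $m$ frequencies. The last log determinant is at most
$$2\log\det(I+2\Phi_1/\lambda)+4\|\Phi_2\|_F^2/\lambda^2.$$
Express the first determinant in its $m\times m$ form and apply Jensen's inequality. By orthonormality of the exponentials, the first term has expectation at most
$$2\sum_{i\le m}\log(1+2\mu_i/\mu_m)\le2(\log3+\beta+o(1))m.$$
The second term has expectation at most
$$\frac4{\lambda^2}\Big[n^2\sum_{i>m}\mu_i^2+n\Big(\sum_{i>m}\mu_i\Big)^2\Big]=(4+o(1))\Big[\frac m{2\beta-1}+\frac{m^2}{n(\beta-1)^2}\Big]\le(8+o(1))m.$$
Finally, $2\log3+12<15$. ∎

### 5.2. A subspace of noise to be fitted

For the rest of this section, $C$ and $c_0$ are absolute constants. The parameters $J\ge100$, $t\ge1$ and $0<\alpha<\min\{1/32,(\beta-1)^2\}$ will be chosen at the end.

Let $\Xi$ be the set of lattice points in a centered ball, chosen so that $m=|\Xi|\sim\alpha n$. Put
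$$\lambda=n\mu_m,\qquad\lambda_1=n\mu_{\lceil m/100\rceil},\qquad\lambda_0=n\mu_{\lceil m/J\rceil}.$$
For large $n$ we have $\lambda_1\le C\lambda$ and $\lambda_1\le\lambda_0\le J^2\lambda_1$.

Let $F$ be the $n\times m$ matrix with entries $n^{-1/2}e^{2\pi i\langle\xi,X_j\rangle}$, $\xi\in\Xi$. Then $\varrho=(n/m)FF^*$ is a real correlation matrix, $\Phi^\circ\succeq\lambda FF^*$, and $E\|F^*F-I\|_F^2\le m^2/n$. Let $\mathcal M$ be the intersection of three spaces:

- the space $\mathcal N$;
- the span of the eigenvectors of $FF^*$ with eigenvalue at least $1/2$;
- the span of the eigenvectors of $\Phi$ with eigenvalue at most $\lambda_1$.

By Lemma 9(ii), the expected number of eigenvalues of $\Phi$ above $\lambda_1$ is at most $15\lceil m/100\rceil/\log2\le m/4$. Consequently
$$E\dim\mathcal M\ge m-4m^2/n-m/4-o(n)\ge m/2.$$
For $v\in\mathcal M$ we have $v^\top\Phi v\ge(\lambda/2-n^{-2})\|v\|^2$. With $\Pi$ the projection onto $\mathcal M$, it follows that
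$$\tfrac14\lambda\|v\|\le\|\Phi v\|\le\lambda_1\|v\|\quad(v\in\mathcal M),\qquad\Pi\preceq(2m/n)\varrho. \tag{3}$$

High dimension enters through the fourth moment of $\varrho$. For $j\ne l$,
$$E\varrho_{jl}^4=m^{-4}\#\{(\xi_1,\dots,\xi_4)\in\Xi^4:\xi_1+\dots+\xi_4=0\}=(\pi_d+o(1))/m. \tag{4}$$
Here $\pi_d=P(|U_1+U_2+U_3|\le1)$, for independent uniform points $U_i$ in the unit ball. As $d\to\infty$, their lengths tend to one and their inner products tend to zero in probability. Hence $\pi_d\to0$.

### 5.3. The choice of prior variances

Put
$$A_0=I+\Phi^2/\lambda_0^2,\qquad D_0=\log\det A_0,\qquad S=\Phi A_0^{-1}\Phi,\qquad u=\Phi A_0^{-1}\varepsilon.$$
Lemma 9 and the inequality $x/(1+x)\le\log(1+x)$ give
$$ED_0\le16m/J,\qquad\operatorname{tr}S\le\lambda_0^2D_0,\qquad\|S\|_F^2\le\lambda_0^4D_0. \tag{5}$$

For any $w\in\mathbb R^n$, take $\gamma_j=\lambda_0^{-2}+\gamma'_j$ with $\gamma'_j=|w_j|/(\sigma\sqrt{S_{jj}})$. Concavity gives $D(\gamma)\le D_0+\sum_j\gamma_j'S_{jj}$. Formula (2), applied after multiplication by $A_0^{-1/2}$, gives
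$$R_\varepsilon(\gamma)\le(\varepsilon-\Phi w)^\top A_0^{-1}(\varepsilon-\Phi w)+\sum_jw_j^2/\gamma'_j.$$
We obtain a weighted $\ell_1$ bound of the kind used by Wipf and Nagarajan [2008]:
$$V_n(\sigma)\ge2\langle u,w\rangle-w^\top Sw-2\sigma\sum_j|w_j|\sqrt{S_{jj}}-\sigma^2D_0. \tag{6}$$
This holds for every $w$, so we may choose $w$ using extra randomness.

Condition on the inputs. Let $a^2=n/(2m\lambda_1^2)$ and $Z=a\Pi u$. By (3), the Gaussian vector $Z$ has covariance $\Sigma\preceq a^2\lambda_1^2\Pi\preceq\varrho$. Let the $\zeta_j\sim N(0,1-\Sigma_{jj})$ be independent of one another and of $\varepsilon$. For a standard normal variable $\mathsf Z$, define
$$G(z)=\frac{\operatorname{sign}(z)\,1\{|z|\ge t\}}{E[\,|\mathsf Z|\,1\{|\mathsf Z|\ge t\}]},\qquad B_t=EG(\mathsf Z)^2.$$
Then $EG(\mathsf Z)=0$, $E[\mathsf ZG(\mathsf Z)]=1$ and $E|G(\mathsf Z)|\le1/t$. Set
$$w_j=\theta G(Z_j+\zeta_j)=\theta(Z_j+e_j),\qquad\theta=\frac1{2a\lambda_1^2},\qquad\theta^2=\frac m{2n\lambda_1^2},$$
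where the first formula defines $e_j$.

The function $G(z)-z$ has only Hermite components of order at least two. Hence $e$ is uncorrelated with $u$. By Mehler's formula, $Ee_j^2\le B_t$, and $|Ee_je_l|\le B_t\Sigma_{jl}^2$ for $j\ne l$. Since $0\preceq\Sigma\preceq\varrho$, the Schur product theorem gives $\sum\Sigma_{jl}^4\le\sum\varrho_{jl}^4$. Thus
$$\|\operatorname{Cov}e\|_F^2\le B_t^2\Big(n+\sum_{j,l}\varrho_{jl}^4\Big). \tag{7}$$

### 5.4. Proof of Proposition 4

In (6), use $w^\top Sw\le2\theta^2Z^\top SZ+2\theta^2e^\top Se$. There are three terms to estimate.

*The main term.* Let $T=E(\|\Pi u\|^2\mid X)$. On $\mathcal M$ we have $\|\Phi A_0^{-1}v\|\ge\|\Phi v\|/2$, so $T\ge\lambda^2\dim\mathcal M/64$ by (3). Also $Z^\top SZ\le\lambda_1^2\|Z\|^2$. Therefore
$$E\big[2\langle u,w\rangle-2\theta^2Z^\top SZ\big]\ge(2\theta a-2\theta^2a^2\lambda_1^2)\,ET=\frac{ET}{2\lambda_1^2}\ge c_0m.$$

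*The $\ell_1$ term.* By (5),
$$E\sum_j|w_j|\sqrt{S_{jj}}\le\frac\theta tE\sqrt{n\operatorname{tr}S}\le CJ^2m/t.$$

*The remainder.* By (4), (5), (7) and the Cauchy–Schwarz inequality,
$$\theta^2E\,e^\top Se\le\theta^2E\big[\|S\|_F\|\operatorname{Cov}e\|_F\big]\le CJ^4B_t\,m\sqrt{\alpha+\pi_d}.$$

Altogether, for large $n$,
$$\frac{EV_n(\sigma)}m\ge c_0-\frac{16\sigma^2}J-\frac{C\sigma J^2}t-CJ^4B_t\sqrt{\alpha+\pi_d}.$$
Choose $J$ and then $t$, depending only on $\sigma$, so that the second and third terms are each at most $c_0/4$ in size. The last term is also at most $c_0/4$ once $d\ge d_0(\sigma)$ and $\alpha$ is small. Hence $\liminf EV_n(\sigma)/n\ge c_0\alpha/4$. ∎

## 6. Discussion

We showed that evidence maximization does not in general give a sparse or consistent kernel machine. For Matérn kernels, the noise parameter must be at least of the order of the sub-Gaussian constant. The required factor grows with the dimension, so the true variance can be too small even for Gaussian errors.

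Our theorems concern the estimator that the evidence defines. Practical algorithms may stop at local maxima of much smaller evidence, and we make no claim about those. We have not optimized $d_0$, and the value produced by the proof is large. We have also not decided whether $\sigma_c>s$ for Gaussian noise in low dimension. Both constructions rely on polynomial decay of the spectrum, so they do not apply to the Gaussian kernel.

## Appendix A: The kernel on small cubes

Let $p=\lceil2\nu\rceil+d+1$. All cubes $Q$ below have side $h_Q\le1$, and "disjoint" means that their interiors are disjoint. A *stencil* on $Q$ is a finitely supported signed measure on $Q$ that annihilates polynomials of degree less than $p$. We write $\|a\|_1$ for its total variation.

Let $I_Q\delta_t$ be the measure that represents tensor Lagrange interpolation at $t\in Q$ from a regular grid of $p^d$ *nodes* in $Q$. Then $\delta_t-I_Q\delta_t$ is a stencil of norm at most $C$. Put
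$$W_Q(x)=(1+\operatorname{dist}(x,Q)/h_Q)^{-d-1}.$$
These weights sum to at most $C$ over any grid of equal cubes.

**Lemma 10.**

*(a) If the $a_i$ are stencils on disjoint cubes of sides $h_i$, and $\|a_i\|_1\le1$, then $\sum_ih_i^{-2\nu}a_i(g)^2\le C\|g\|_H^2$.*

*(b) If $h_i\le1$ and $|t_i-t_j|\ge\max\{h_i,h_j\}$ for $i\ne j$, then the minimum-norm interpolant of values $z_i$ at the $t_i$ has squared norm at most $C\sum_ih_i^{-2\nu}z_i^2$. Equivalently, $(k(t_i-t_j))\succeq c\,\mathrm{diag}(h_i^{2\nu})$.*

*(c) A stencil $a$ on $Q$ satisfies $|k*a|\le C\|a\|_1h_Q^{2\nu}W_Q$.*

*(d) The $i$th largest eigenvalue of $\Phi$ is at most $Cni^{-\beta}$.*

*Proof.* We use the Sobolev–Slobodeckij seminorm of order $\nu+d/2$.

(a) Sobolev embedding and the Bramble–Hilbert lemma [Dupont and Scott, 1980] show that, on a cube $Q$, the uniform distance from $g$ to the polynomials of degree less than $p$ is at most $Ch_Q^\nu$ times its seminorm on $Q$. Squared seminorms are superadditive over disjoint cubes.

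(b) Interpolate with smooth bumps of radii $h_i/2$. The $i$th bump has squared norm at most $Ch_i^{-2\nu}$. The supports are disjoint, so at most two bumps contribute at each point of the double integral defining a fractional seminorm.

(c) Take $\|a\|_1=1$. Then $|\hat a(\omega)|\le C\min\{1,(h_Q|\omega|)^p\}$, and Fourier inversion gives $|k*a|\le Ch_Q^{2\nu}$. Differentiating (1) shows that the derivatives of $k$ of order $p$ are bounded by $C|x|^{2\nu-p}$. Taylor's formula then gives the stated decay at distances greater than $h_Q$.

(d) We may assume that $i\ge2p^d$. Partition $\Omega$ into cubes of side at most $Ci^{-1/d}$, with at most $i/2$ nodes in all. By (a), every $k(\cdot-t)$ has squared distance at most $Ci^{-2\nu/d}$ in $H$ from the span of the kernels at the nodes. Thus $\Phi$ is a matrix of rank at most $i/2$ plus a positive semidefinite matrix of trace at most $Cni^{-2\nu/d}$. ∎

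We also use the following consequence of Hsu, Kakade and Zhang [2012]. If $K<\infty$ and $0\preceq B\preceq I$ is fixed, then
$$P\big(\varepsilon^\top B\varepsilon>CK^2(\operatorname{tr}B+x)\big)\le e^{-x}. \tag{8}$$

## Appendix B: Proofs

### B.1. Proof of Proposition 5 (from Section 4.1)

Fix $t>0$ with $q=P(|\varepsilon_1|\ge t)>0$. Partition $\Omega$ into cells of side $h=1/\lceil n^{1/d}\rceil$. In each cell, fix $p^d+1$ subcubes whose sides and mutual distances are at least $ch$. Call a cell *good* if each of its subcubes contains an input. The expected number of good cells is at least $cn$ for large $n$.

In a good cell $Q$, select one input from each subcube. By counting dimensions, these points carry a nonzero stencil $a_Q$. Lemma 10(b) gives $a_Q(k*a_Q)\ge ch^{2\nu}\|a_Q\|_1^2$. Hence $|k*a_Q|\ge ch^{2\nu}\|a_Q\|_1$ at some selected point $X_{i(Q)}$. Normalize so that $\psi_Q=k*a_Q$ equals one there. Then $\|a_Q\|_1\le Ch^{-2\nu}$, and $\sum_Q|\psi_Q|\le C$ by Lemma 10(c). These choices depend only on the inputs.

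Put
$$b_Q=\operatorname{sign}(\varepsilon_{i(Q)})1\{|\varepsilon_{i(Q)}|\ge t\},\qquad w=\theta\sum_Qb_Qa_Q.$$
Let $\gamma_j=h^{-4\nu}$ at the selected points of cells with $b_Q\ne0$, and $\gamma_j=0$ elsewhere. Independence and the bound $(\sum b_Q\psi_Q)^2\le C\sum|b_Q||\psi_Q|$ give
$$E\langle\varepsilon,\Phi w\rangle\ge c\theta nqt,\qquad E\Big[\|\Phi w\|^2+\sum_jw_j^2/\gamma_j\Big]\le C\theta^2nq.$$
Taking $\theta$ to be a small multiple of $t$ yields $E[\|\varepsilon\|^2-R_\varepsilon(\gamma)]\ge cnqt^2$.

Let $r$ be the number of nonzero $\gamma_j$, so that $Er\le Cnq$. The matrix $A_\gamma-I$ has rank at most $r$ and is dominated by $h^{-4\nu}\Phi^2$. By Lemma 10(d),
$$D(\gamma)\le\sum_{i\le r}\log\big(1+C(n/i)^{2\beta}\big)\le Cr\log(en/r).$$
Jensen's inequality now gives
$$EV_n(\sigma)\ge nq\big(ct^2-C\sigma^2\log(2/q)\big).$$
If $\sigma/K$ is small enough, the definition of $K$ supplies a $t$ for which the right side is positive. ∎

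### B.2. Proof of Proposition 6 (from Section 4.1)

We attach a tree to each $\gamma$, using an adaptive partition as in Birman and Solomyak [1967]. Its size bounds the fitted noise from above and $D(\gamma)$ from below.

Let $\Lambda$ and $L$ be large constants. Consider the dyadic cubes in $\Omega$ down to the *finest* side $h_0$, defined by $L\le nh_0^d<2^dL$. Write $n_Q=nh_Q^d$ and $\gamma(Q)=\sum_{X_j\in Q}\gamma_j$. Call $Q$ *heavy* if
$$\gamma(Q)\,n_Q\,h_Q^{4\nu}\ge\Lambda.$$
The heavy cubes, together with $\Omega$, form a rooted tree $T=T(\gamma)$.

Put $\|T\|=|T|+\sqrt n$. There are at most $e^{Cr}$ trees of size $r$. Thus events of probability $e^{-C'\|T\|}$, with $C'$ large, can be excluded for all trees at once.

**Step 1: the fitted noise.** We show that, with probability tending to one, every $\gamma$ satisfies
$$\|\varepsilon\|^2-R_\varepsilon(\gamma)\le C_{\Lambda,L}K^2\|T(\gamma)\|. \tag{9}$$

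Fix $T$. Let $\mathcal O$ consist of the cubes of side at least $h_0$ that are not in $T$ but whose parent is. These cubes and the finest cubes of $T$ partition $\Omega$. Let $\mathcal F_T\subset\mathbb R^n$ be spanned by the sample vectors of the kernels at the nodes of cubes in $\mathcal O$, together with the $\phi_j$ for $X_j$ in a finest cube of $T$.

For $t\in Q\in\mathcal O$, let $r_t$ be the sample vector of $k*(\delta_t-I_Q\delta_t)$. For any dyadic $Q'\subsetneq Q$, however small, and any node $z$ of $Q'$, let $r_{Q',z}$ be the sample vector of $k*(\delta_z-I_{Q''}\delta_z)$, where $Q''$ is the parent of $Q'$.

Telescope the interpolants along the dyadic cubes containing $t$. Since interpolation reproduces the Lagrange basis of the parent cube, this expresses $r_t$ as a sum of at most $p^d$ vectors $r_{Q',z}$ per level, with bounded coefficients. The sum converges by Lemma 10(c). By Cauchy–Schwarz,
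$$r_tr_t^\top\preceq M_Q:=C\sum_{Q'\subsetneq Q}(h_Q/h_{Q'})^{2\nu}\sum_zr_{Q',z}r_{Q',z}^\top.$$
At each level, $\sum_{Q''\subset Q}W_{Q''}^2\le CW_Q$. Lemma 10(c) and a geometric sum therefore give
$$\operatorname{tr}M_Q\le Ch_Q^{4\nu}\sum_iW_Q(X_i).$$

Let $M_T=\Lambda\sum_{Q\in\mathcal O}M_Q/(n_Qh_Q^{4\nu})$, and let $P_T$ project onto $\mathcal F_T^\perp$. If $T(\gamma)=T$, no cube of $\mathcal O$ is heavy, so $P_T(A_\gamma-I)P_T\preceq P_TM_TP_T$. Projecting the residual in (2) yields
$$\|\varepsilon\|^2-R_\varepsilon(\gamma)\le\varepsilon^\top B_T\varepsilon,\qquad B_T=I-P_T(I+P_TM_TP_T)^{-1}P_T.$$
Here $0\preceq B_T\preceq I$, and
$$\operatorname{tr}B_T\le\dim\mathcal F_T+\operatorname{tr}M_T\le C|T|+C(\Lambda+L)\sum_iU_T(X_i),$$
where $U_T=\sum W_Q/n_Q$, summed over the partition.

Summing by levels gives $U_T\le C$, and integrating gives $nEU_T(X_1)\le C|T|$. Hence $E\exp\sum_iU_T(X_i)\le e^{C|T|}$. Markov's inequality, (8) and the union bound over trees prove (9).

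**Step 2: separated points.** We next bound $D(\gamma)$ from below. We may assume that $\Omega$ is heavy, since otherwise $|T|=1$. By monotonicity and concavity of $D$, it suffices to treat variances that place the mass $\gamma(Q)$ of each leaf $Q$ at a single input $t_Q\in Q$.

Scan the leaves in order of increasing side. Keep $Q$ if $t_Q$ is at distance at least $h_Q$ from all points already kept. This gives leaves $Q_1,\dots,Q_r$, whose points $t_i$ and sides $h_i$ satisfy $|t_i-t_j|\ge\max\{h_i,h_j\}$.

Relabel them so that each $t_i$ is farthest from its predecessors. Let $\delta_i$ be that distance capped at one, with $\delta_1=1$. Then $\delta_i\ge h_i$, and
$$|T|\le C\sum_i\big(1+\log(\delta_i/h_i)\big). \tag{10}$$
Indeed, a cube of $T$ of side $h$ is within distance $h$ of a kept point $t_j$ with $h_j\le h$. That point is within distance $h$ of some $t_i$ with $\delta_i\ge h$, and separation forces $h_i\le h$. Each pair $(i,h)$ with $h_i\le h\le\delta_i$ accounts for at most $C$ cubes.

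Let $\Phi_*$ be the kernel matrix of the kept points. A bump of radius $\delta_i$ shows that $k(\cdot-t_i)$ has squared distance at least $c\delta_i^{2\nu}$ from the span of its predecessors. Thus
$$\det\Phi_*\ge\prod_ic\,\delta_i^{2\nu}. \tag{11}$$

**Step 3: the determinant.** By Markov's inequality for polynomials, there is an integer $J_0$ with the following property. If one point is taken from each of the $J_0^d$ equal subcubes of a cube, then every polynomial of degree less than $p$ is bounded on the cube by twice its largest absolute value at those points. By duality, evaluation at any point of the cube is reproduced by weights on those points with $\ell_1$ norm at most two.

Let $J_1$ be a large integer and $J=J_0J_1$. Call a leaf *full* if each of its $J^d$ equal subcubes contains at least half its expected number of inputs.

For a full $Q_i$, work in the subcube of side $h_i/J_1$ containing $t_i$, and average the reproducing weights over all choices of inputs. This gives $u_i\in\mathbb R^n$ such that $u_i-\delta_{t_i}$ is a stencil of norm at most three on that subcube, and $\|u_i\|^2\le8J^d/n_{Q_i}$. For the other leaves, take $u_i=\delta_{t_i}$. The $u_i$ have disjoint supports.

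Let $U$ have columns $u_i$, and let $\Psi$ consist of the kept columns of $\Phi$. Then $U^\top\Psi=(I+\mathcal E)\Phi_*$. Here $(\mathcal Ez)_i=(u_i-\delta_{t_i})(g_z)$, where $g_z$ is the minimum-norm interpolant of $z$ at the kept points. Lemma 10(a) and (b) give
$$\sum_ih_i^{-2\nu}(\mathcal Ez)_i^2\le CJ_1^{-2\nu}\sum_ih_i^{-2\nu}z_i^2.$$
Fix $J_1$ so that the constant is at most $1/4$. Then $|\det(I+\mathcal E)|\ge2^{-r}$, and
$$\det(\Psi^\top\Psi)\ge4^{-r}(\det\Phi_*)^2\Big/\prod_i\|u_i\|^2.$$
Since $e^{D(\gamma)}\ge\det(\Psi^\top\Psi)\prod_i\gamma(Q_i)$, heaviness and (11) imply
$$D(\gamma)\ge\sum_i\log\big(c\Lambda(\delta_i/h_i)^{4\nu}\big)-\sum_{\text{leaves }Q\text{ not full}}\log n_Q.$$
Fix $\Lambda$ with $c\Lambda\ge e$. By (10), the first sum is at least $c'|T|$, with $c'$ independent of $L$.

For the second sum, there are at most $(J^d+1)^{|T|}$ ways to select some leaves of $T$ and one subcube in each. If the selected subcubes have total volume $v$, they contain fewer than $nv/2$ inputs with probability at most $e^{-nv/8}$. A union bound therefore gives, with probability tending to one,
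$$\sum_{\text{leaves }Q\text{ not full}}n_Q\le C\|T\|\quad\text{for all }T,$$
with $C$ independent of $L$. Since $\log n_Q\le n_Q(\log L)/L$, a large $L$ gives
$$D(\gamma)\ge c|T(\gamma)|-C\sqrt n.$$
Together with (9), this shows that $V_n(\sigma)=O(\sqrt n)$ with probability tending to one when $\sigma\ge CK$. Uniform integrability finishes the proof. ∎

### B.3. Proof of Proposition 7 (from Section 4.1)

We first record a fact about the noise.

(∗) *For every $\delta'>0$ there is $\eta'>0$ such that the following holds. For any family of at most $e^{\eta'n}$ subspaces of dimension at most $\eta'n$, determined by the inputs, all projections of $\varepsilon$ onto them have squared norm at most $\delta'n$ with probability tending to one. The convergence is uniform over such families.*

To see this, split each error into a bounded centered part and a remainder of variance at most $\delta'/8$. Apply (8) and a union bound to the first part, and the law of large numbers to the second.

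Let $\Delta=g(X)-f(X)$. The hypothesis gives $\|\Delta\|\le2\|\varepsilon\|$ and
$$\langle\varepsilon,\Delta\rangle\ge\delta n/2. \tag{12}$$
It also shows that the projection of $\varepsilon$ onto the span of $f(X)$ and the columns used by $g$ has squared norm at least $\delta n$. The claim about nonzero weights follows from (∗).

For the error, fix a small $\eta>0$. Constants may now depend on $f$ and $s$. Let $\rho=bn^{-1/d}$, and let $I$ index the inputs at distance at least $\rho$ from all other inputs and from the boundary. For small $b$, we have $E|I|\ge(1-\eta/2)n$ for large $n$. Moving one input changes $|I|$ by a bounded amount, so $|I|\ge(1-\eta)n$ with probability tending to one.

Let $\mathcal G$ be the space of kernel expansions that vanish at $(X_i)_{i\in I}$. Its dimension is at most $\eta n$. Write $g=g_1+g_2$, where $g_1$ is the minimum-norm interpolant of $g$ on these points and $g_2\in\mathcal G$. Lemma 10(b) gives $\|g_1\|_H^2\le C\rho^{-2\nu}n$.

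For $|u|\le\theta\rho$, define a vector $\mathcal D_ug$, equal to zero outside $I$, by
$$(\mathcal D_ug)_i=\sum_{l=0}^p(-1)^l\binom plg(X_i+lu),\qquad i\in I.$$
For small $\theta$ these are stencils on disjoint cubes of side $2p\theta\rho$ inside $\Omega$. By Lemma 10(a), we can fix $\theta$ so that $\|\mathcal D_ug_1\|^2\le C\theta^{2\nu}n\le\eta n$. By uniform continuity, $\|\mathcal D_uf\|^2=o(n)$.

Call $i\in I$ *exceptional for $u$* if $|g-f|(X_i+lu)>\eta$ for some $1\le l\le p$. Suppose that at most $\eta n$ indices are exceptional, and let $I'$ be their union with the complement of $I$. Outside $I'$, the entries of $\Delta$ and $\mathcal D_u(g-f)$ differ by at most $2^p\eta$. Therefore
$$\operatorname{dist}\big(\Delta,\ \mathcal D_u\mathcal G+\mathbb R^{I'}\big)\le C\sqrt{\eta n}.$$
For small $\eta$, this contradicts (12) on the event supplied by (∗) for the family $\{\mathcal D_u\mathcal G+\mathbb R^{I'}:|I'|\le2\eta n\}$.

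That event does not depend on $g$. By Fubini's theorem and Markov's inequality, with probability tending to one it holds for at least half of the ball $|u|\le\theta\rho$. For each such $u$, every admissible $g$ has more than $\eta n$ exceptional indices. Integrating over $u$ and using the disjointness of the cubes, we obtain
$$p\cdot\mathrm{vol}\{x\in\Omega:|g-f|>\eta\}\ge c\,\eta n(\theta\rho)^d=c\,\eta(\theta b)^d.$$
This bounds $\mathrm{Err}(g)$ from below. ∎

### B.4. Proof of Proposition 8 (from Section 4.1)

We bound $N_n$ by the sensitivity of the fit to the responses, in the spirit of the degrees of freedom formula for the lasso [Zou, Hastie and Tibshirani, 2007]. The weights $\hat w$ minimize $\|y-\Phi w\|^2+\mathrm{pen}(w)$, where
$$\mathrm{pen}(w)=\inf_\gamma\Big\{\sum_jw_j^2/\gamma_j+\sigma^2D(\gamma)\Big\}.$$
Writing $D$ as the infimum of its tangent planes shows that $\mathrm{pen}$ is concave in $(|w_j|)_j$ [Wipf and Nagarajan, 2008]. The function
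$$\mathcal C(y)=\tfrac12\|y\|^2-\tfrac12\min_w\big\{\|y-\Phi w\|^2+\mathrm{pen}(w)\big\}$$
is a supremum of affine functions. It is therefore convex, with gradient $\hat f(X)$ almost everywhere.

Let $v$ be small and supported on the support of $\hat w$, and put $z=\Phi v$. Testing the weights $\hat w\pm v$ at $y\pm z$ and using concavity gives
$$\mathcal C(y+z)+\mathcal C(y-z)-2\mathcal C(y)\ge\|z\|^2.$$
By Alexandrov's theorem, $\mathcal C$ has a Hessian $\mathcal H\succeq0$ at almost every $y$. Since $\Phi$ is almost surely invertible, $\mathcal H$ has at least $N_n$ eigenvalues that are at least one. Each diagonal entry is a weighted average of the eigenvalues, with doubly stochastic weights, so concavity gives
$$N_n\le\sum_i\min\{1,\mathcal H_{ii}\}.$$

With everything else fixed, $\partial_i\mathcal C$ is nondecreasing in $y_i$ and has derivative $\mathcal H_{ii}$ almost everywhere. The integral of this derivative over the interval where $|\partial_i\mathcal C-f(X_i)|\le\delta$ is at most $2\delta$. If $\varphi$ is the noise density, then for any $B>0$,
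$$\frac{EN_n}n\le\frac1n\sum_iP\big(|\hat f(X_i)-f(X_i)|>\delta\big)+P\big(\varphi(\varepsilon_1)>B\big)+2\delta B.$$
Letting $n\to\infty$, then $\delta\to0$, and then $B\to\infty$ proves that $EN_n/n\to0$.

Finally, fix an index set $I$ with $|I|\le\eta n\le n/2$, and condition on its inputs. As $g$ ranges over the span of their kernels, the functions $\min\{1,|g-f|\}$ form a bounded VC-subgraph class of index $O(|I|+1)$. The expected uniform deviation between their integrals and their averages over the other inputs is at most $C\sqrt\eta$ for large $n$ [van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1]. By bounded differences, the deviation exceeds this by $\delta$ with probability at most $e^{-\delta^2n}$.

For small $\eta$, a union bound covers all such $I$, including the support of $\hat w$ with probability tending to one. The sample average for $\hat f$ tends to zero in probability by hypothesis. Since $\delta$ and $\eta$ can be taken arbitrarily small and $\mathrm{Err}\le1$, we conclude that $E\,\mathrm{Err}(\hat f)\to0$. ∎
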